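# Adaptive Output Feedback MPC without Terminal Constraints Needs a Nearly Exponential Horizon in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the prediction horizon beyond which feasibility of a min-max model predictive control (MPC) problem, posed without a terminal constraint, implies that hard constraints can be met forever. The plant is linear and in observable canonical form, with unknown constant parameters, bounded disturbances and polytopic constraints. The finite-horizon problem ranges over all causal output feedback policies and uses a disturbance set enlarged by a factor $1+\epsilon$. For fixed dimensions and conditioning, a horizon $O(1/\epsilon)$ suffices if the plant is known, and a polynomial horizon suffices if the state is measured or the disturbance set is a box. In general, $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ suffices. The main result is that this last bound is nearly attained. For every $\alpha<1$ there are problems of fixed order, with one unknown scalar and with polytopes depending on $\epsilon$, that are feasible for $\exp(\Omega(\epsilon^{-\alpha}))$ steps although no controller meets the constraints forever. The same construction shows that deciding whether an input is safe, up to an inverse-polynomial margin, is PSPACE-hard at a fixed plant order.

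## I. Introduction

Model predictive control (MPC) checks constraints over a finite horizon, whereas the plant must obey them indefinitely. The gap is usually closed by a terminal set in which a robust feedback law is known to work. When the model is uncertain, such a set may be small or empty even though an adaptive controller could keep the plant safe. The alternative is to omit the terminal set and look far enough ahead. This paper asks how far that is.

Tube methods are available for known plants with unmeasured states [2] and for uncertain plants with measured states [3]. Dey and Bhasin [1] treat both difficulties together, using an adaptive observer, an inner tube for its state, and an outer tube that adds the estimation error. They leave open how adaptation could be used to enlarge the feasible region. Their later work [4] removes the common stabilizing gain and updates the tubes online, but still starts from a terminal set that is robust to the prior uncertainty. The schemes in [5], [6] include future learning in the prediction. Limits on safe adaptation have been obtained for the peak of a scalar plant [7] and for regret [8].

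The largest possible feasible region is described by a reachability game [9], [10], which under output feedback evolves on sets of states [13]. For a known plant with measured state, the backward recursion for this game terminates once a margin is introduced [11], and a priori iteration bounds are available for the related contractive sets [12]. In finite games, hidden information causes an exponential increase in complexity [14]. It is not evident that such an increase can occur for a linear plant of fixed order with convex data, and we are not aware of earlier horizon bounds for unknown constant parameters.

We show that the horizon is polynomial in the inverse margin when only one of the two uncertainties in [1] is present, and can be nearly exponential when both are. For fixed dimensions and conditioning, the results are as follows. Here $n,m,q$ are the numbers of states, inputs and outputs, and $\nu=\lceil n/q\rceil$.

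| Setting | Sufficient horizon | Needed in the worst case |
|---|---|---|
| Known plant | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| Unknown plant, measured state | $O(\epsilon^{-(n+m)})$ | $\Omega(\epsilon^{-(k-1)/2})$ for $n=3k+2$, $m=k+1$ |
| Unknown plant, output feedback | $\exp O(\epsilon^{-1}\log\epsilon^{-1})$ | $\exp\Omega(\epsilon^{-\ell/(\ell+2)})$ for $n=4\ell+40$ |

For box disturbance sets, the last upper bound improves to $O(\epsilon^{-(q+m)\nu})$. The upper bounds need no excitation, controllability or common Lyapunov function. They concern constraint satisfaction only, and no convergence to the origin is claimed.

The lower bound in the last row comes from the outer tube. With an unknown parameter, the shape of the estimation error set depends on past inputs. We show that this convex set of fixed dimension can store almost $1/\epsilon$ input symbols, and that keeping it thin can force the controller to run a binary counter until the counter overflows.

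Several tools are borrowed. The deletion of cycles from a stored history follows [15]. Describing a computation by forbidden local patterns follows [16], and the automaton that detects them is a variant of that in [17]. Reducing a worst-case estimation error to the case of zero data is standard in optimal recovery [18].

### A. Notations

The symbol $\|\cdot\|$ stands for the $\infty$-norm and its induced matrix norm, and $\mathbb B$ for the unit cube of the relevant dimension. The Euclidean norm is $|\cdot|$, the convex hull is $\mathbf{co}$, and $\mathbf 1$ is the all-ones vector. We write $\mathbb I_a^b$ for the integers from $a$ to $b$, $x^{(j)}$ for a component of $x$, and $x^+$ for its value at the next step. The bracket $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise.

## II. Problem Formulation

As in [1], the plant is

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t,\tag{1}$$

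with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$ and

$$A=S+\mathcal AC,\qquad S=\begin{bmatrix}0&I_{n-q}\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}I_q&0\end{bmatrix}.\tag{2}$$

Note that $S^\nu=0$, and that $q=n$ is the case of a measured state. The parameter $\psi=(\mathcal A,B)$ is constant and lies in a known polytope $\Psi$. The initial state lies in a known nonempty set $\mathbb X_0$, and $d_t\in\mathbb D$. The constraints are $x_t\in\mathbb X$ and $u_t\in\mathbb U$. We call $(\Psi,\mathbb X_0,\mathbb X,\mathbb U,\mathbb D)$ an *instance*.

**Assumption 1.** The sets $\mathbb X,\mathbb U,\mathbb D$ are convex polytopes contained in $R\mathbb B$, and $\rho\mathbb B\subseteq\mathbb D$ for some $\rho>0$. Moreover, $1+\|A\|+\|B\|\le\Lambda$ on $\Psi$.

The numbers $\kappa\triangleq R/\rho$ and $\Lambda$ are the *conditioning* of the instance.

The cost plays no part in feasibility, so the constrained optimal control problem (COCP) is stated through its constraints alone.

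**COCP$(N,\epsilon)$.** Find maps $\pi_0,\dots,\pi_{N-1}$ such that the inputs $u_t=\pi_t(y_0,\dots,y_t)$ give

$$x_t\in\mathbb X\quad\forall t\in\mathbb I_0^N,\qquad u_t\in\mathbb U\quad\forall t\in\mathbb I_0^{N-1}$$

for all $\psi\in\Psi$, all $x_0\in\mathbb X_0$ and all disturbances in $(1+\epsilon)\mathbb D$.

We allow $N=\infty$, and call a solution of COCP$(\infty,0)$ a *safe controller*. Since every causal policy is admitted, the COCP accounts for all future learning and all forms of probing.

The objective is to determine how large $N$ must be for feasibility of COCP$(N,\epsilon)$ to imply that a safe controller exists. The margin will be used through the inclusion

$$\mathbb D+\epsilon\rho\mathbb B\subseteq(1+\epsilon)\mathbb D,\tag{3}$$

which follows from convexity.

## III. From a Finite Horizon to a Safe Controller

Throughout this section, $0<\epsilon\le1$ and $G\triangleq\lceil4\Lambda\kappa/\epsilon\rceil$. Divide the state into $\nu$ consecutive blocks of $q$ coordinates, the last possibly shorter. Call $\mathbb D$ *decoupled* if it is a Cartesian product over these blocks. Every box is decoupled, and so is every $\mathbb D$ when the state is measured. Set

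$$H\triangleq\begin{cases}\nu,&\mathbb D\text{ decoupled},\\ \lceil4\kappa/\epsilon\rceil,&\text{otherwise.}\end{cases}\tag{4}$$

### A. Splicing Two Trajectories

A *segment* is a trajectory $x_0,\dots,x_H$ of (1) that satisfies the constraints and has disturbances in $\mathbb D$. Its *record* is $(y_t,u_t)_{t\in\mathbb I_0^{H-1}}$. Partition $[-R,R]$ into $G$ equal intervals. The *label* of a segment lists the interval containing each entry of its record, so there are at most $G^{(q+m)H}$ labels.

**Lemma 1.** Let $(x,u,d)$ and $(x',u',d')$ be segments of the same plant with the same label. Then this plant has a trajectory $\chi$, with disturbances in $(1+\epsilon)\mathbb D$, that has exactly the record of the first segment and satisfies $\chi_0=x_0$ and $\chi_H=x'_H$.

*Proof.* Corresponding entries of the two records differ by at most $\eta\triangleq2R/G\le\epsilon\rho/(2\Lambda)$.

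Suppose first that $\mathbb D$ is decoupled. Let $E_t$ be the coordinate projection onto the last $t$ blocks. Then $E_0=0$ and $E_\nu=I$, while $CE_t=0$ and $E_{t+1}S=SE_t$ for $t<\nu$. Put $\chi_t=(I-E_t)x_t+E_tx'_t$. For $t<\nu$ we have $C\chi_t=y_t$ and

$$\begin{aligned}\chi_{t+1}-A\chi_t-Bu_t={}&(I-E_{t+1})d_t+E_{t+1}d'_t\\&+E_{t+1}\big(\mathcal A(y'_t-y_t)+B(u'_t-u_t)\big).\end{aligned}$$

The first line on the right lies in $\mathbb D$, and the second has norm at most $\Lambda\eta$. Now apply (3).

For general $\mathbb D$, let $\beta_t=t/H$, let $o_t=\beta_tC^\intercal(y_t-y'_t)$ for $t<H$, and let $o_H=0$. Put $\chi_t=(1-\beta_t)x_t+\beta_tx'_t+o_t$. Again $C\chi_t=y_t$ for $t<H$, and

$$\begin{aligned}\chi_{t+1}-A\chi_t-Bu_t={}&(1-\beta_t)d_t+\beta_td'_t\\&+\tfrac1H(x'_{t+1}-x_{t+1})+\beta_tB(u'_t-u_t)+o_{t+1}-Ao_t.\end{aligned}$$

The first line lies in $\mathbb D$, and the second has norm at most $2R/H+\Lambda\eta\le\epsilon\rho$. In both cases the endpoints are as required. ∎

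### B. Reusing a Finite-Horizon Policy

Lemma 1 allows a controller to return to an earlier stage of its policy whenever a label repeats. It can do so without knowing $\psi$ or the state.

**Algorithm 1.** Given a solution $\pi$ of COCP$(N,\epsilon)$, start with an empty list of records and repeat the following steps.

1. Let the list be $\sigma_1,\dots,\sigma_j$. For the next $H$ steps, apply $\pi_{jH},\dots,\pi_{jH+H-1}$ to the outputs stored in the list, followed by the new measurements.
2. If the new record has the label of some $\sigma_i$, discard it and delete $\sigma_{i+1},\dots,\sigma_j$. Otherwise, append it to the list.

**Theorem 1.** Let Assumption 1 hold, let $0<\epsilon\le1$, and let $\pi$ solve COCP$(N,\epsilon)$. A safe controller with the same first input as $\pi$ exists in each of the following cases:

(a) $N\ge H\big(1+G^{(q+m)H}\big)$, with $H$ given by (4);

(b) $\Psi$ is a single point and $N\ge3\lceil(\nu+1)\kappa/\epsilon\rceil$.

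*Proof of (a).* We show that Algorithm 1 is safe. Fix the true plant and initial state. Call a state *$i$-explained* if it is reached at time $iH$ by a trajectory of this plant under $\pi$ that starts from this initial state, has disturbances in $(1+\epsilon)\mathbb D$, and has the records $\sigma_1,\dots,\sigma_i$.

We claim that the following hold whenever Step 1 begins:

- The stored records come from segments with distinct labels.
- The segment that produced $\sigma_i$ began at an $(i-1)$-explained state, and its inputs are those that $\pi$ prescribes after $\sigma_1,\dots,\sigma_{i-1}$.
- The current state is $j$-explained.

They hold initially. Suppose they hold at some repetition. Distinctness of the labels gives $(j+1)H\le N$. The next $H$ steps of the real plant extend the trajectory that explains the current state, so they satisfy the constraints and form a segment.

If its record is appended, all three properties persist. If its label is that of $\sigma_i$, take the trajectory explaining the initial state of the segment behind $\sigma_i$, and continue it by Lemma 1, applied to that segment and the new one. The continuation has record $\sigma_i$, so it is generated by $\pi$, and it ends at the new real state. That state is therefore $i$-explained. The first two properties are unaffected by the deletion, which completes the induction.

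*Proof of (b).* Here convexity lets us pass gradually from one copy of $\pi$ to a fresh one. Let $T=\lceil(\nu+1)\kappa/\epsilon\rceil$, and define $w_0=x_0$, $w_{t+1}=Sw_t+d_t$. The difference $x_t-w_t$ starts at zero and obeys $(x-w)^+=S(x-w)+\mathcal Ay+Bu$. Hence the controller knows $x_t-w_t$ and $Cw_t$. Also, $\|Sw_t\|\le\nu R$ for $t\ge\nu$.

For each $k\ge0$, run a virtual copy $(\chi^k,u^k)$ of the plant under $\pi$ from time $kT$ to time $(k+3)T$. Copy $0$ starts at $x_0$, and the others start at a fixed point of $\mathbb X_0$. Let $\alpha^0_t=1$, and let $\alpha^k_t=\min\{1,t/T-k\}$ for $k\ge1$. Copy $k$ receives the disturbance

$$d^k_t=\alpha^k_{t+1}d_t+(\alpha^k_{t+1}-\alpha^k_t)Sw_t+c^k_t,$$

where $c^k_t$ is a known correction specified below. Then

$$\chi^k_{t+1}-\alpha^k_{t+1}w_{t+1}=S(\chi^k_t-\alpha^k_tw_t)+\mathcal AC\chi^k_t+Bu^k_t+c^k_t.$$

By induction, the controller can compute $\chi^k_t-\alpha^k_tw_t$, the virtual output $C\chi^k_t$, and hence $u^k_t$.

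For $t<2T$, apply $u^0_t$. For $(k+2)T\le t<(k+3)T$, put $\beta_t=t/T-k-2$ and use

$$\begin{aligned}u_t&=(1-\beta_t)u^k_t+\beta_tu^{k+1}_t,\\ c^k_t=c^{k+1}_t&=\tfrac1T\big(A(\chi^k_t-\chi^{k+1}_t)+B(u^k_t-u^{k+1}_t)\big).\end{aligned}$$

All other corrections are zero. The displayed correction is computable because $\alpha^k_t=\alpha^{k+1}_t=1$. Substitution in (1) shows that $x_t=\chi^0_t$ up to time $2T$, and that

$$x_t=(1-\beta_t)\chi^k_t+\beta_t\chi^{k+1}_t$$

on each later interval, including its endpoints.

It remains to check, by induction on $t$, that $d^k_t\in(1+\epsilon)\mathbb D$. While $\alpha^k$ is increasing, we have $t\ge T\ge\nu$ and $c^k_t=0$, so $d^k_t\in\mathbb D+(\nu R/T)\mathbb B$. During a blending interval, $Tc^k_t$ is the difference of the successors that the two copies would have under the disturbance $d_t$. Both successors lie in $\mathbb X$, so $\|c^k_t\|\le2R/T$. In either case (3) applies.

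Thus every copy satisfies the constraints, and by convexity so does the plant. ∎

**Remark 1.** Let $\mathcal F(N,\epsilon)$ be the collection of initial sets for which COCP$(N,\epsilon)$ is feasible. For the horizons in Theorem 1,

$$\mathcal F(\infty,\epsilon)\subseteq\mathcal F(N,\epsilon)\subseteq\mathcal F(\infty,0).$$

Up to the margin, the COCP therefore recovers the largest feasible region that any adaptive controller can have. The horizon depends on $\Psi$ only through $\Lambda$.

## IV. Components Required for the Lower Bound

We now build instances in which the input spells a word, and safety requires the word to avoid prescribed patterns.

### A. Pattern Automata

Take the alphabet $\Sigma=\{-1,1\}^{c-1}$, with $c\ge2$. A *pattern automaton* consists of positions $\mathbb I_1^M$, subsets $\mathcal G_a,\mathcal N_a\subseteq\mathbb I_1^M$ for each $a\in\Sigma$, and a set $\mathcal J$ of $K$ alarm positions. On the word $a_0a_1\cdots$, the occupied positions evolve by

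$$\mathcal O_0=\emptyset,\qquad\mathcal O_{t+1}=\big((\mathcal O_t+1)\cap\mathcal G_{a_t}\big)\cup\mathcal N_{a_t}.\tag{5}$$

A finite or infinite word is *quiet* if no alarm position is ever occupied.

A *pattern* is a list $(\Gamma_1,\dots,\Gamma_l)$ of sets of letters. To detect it, reserve $l$ consecutive positions and declare the last one an alarm. Put the first in $\mathcal N_a$ for $a\in\Gamma_1$, and put the $i$th, for $i\ge2$, in $\mathcal G_a$ for $a\in\Gamma_i$. The alarm is then occupied exactly when the last $l$ letters lie in $\Gamma_1,\dots,\Gamma_l$, respectively.

### B. Encoding the Positions in a Fixed Dimension

An *encoding with gap* $\tau\in(0,\frac12]$ consists of points $P_*,P_1,\dots,P_M\in\mathbb B\subset\mathbb R^k$ and linear functionals $f_1,\dots,f_M$, bounded in absolute value by $1$ on $\mathbb B$, such that

- (E1) $f_j(P_i)$ depends only on $i-j$;
- (E2) $f_j(P_j)=0$, $f_j(P_i)\ge\tau$ for $i\ne j$, and $f_j(P_*)=\tau$;
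- (E3) each $P_i$ has first coordinate $1$, and $P_*$ has a nonnegative first coordinate.

A convex disturbance set necessarily contains mixtures of the automaton's transitions. Property (E1) will ensure that the resulting errors add from step to step and do not multiply.

**Lemma 2.** Let $M\ge2$. For every integer $\ell\ge1$ there is an encoding with $k=2\ell+1$ and $\tau=1/(\ell b^2)$, where $b=\lceil M^{1/\ell}\rceil$. There is also a rational encoding with $k=3$ and $\tau=1/(4M^2)$.

*Proof.* Let $e_i\in\mathbb R^{2\ell}$ list the pairs $(\cos(2\pi i/b^s),\sin(2\pi i/b^s))$ for $s\in\mathbb I_1^\ell$. Take

$$P_i=(1,e_i),\qquad P_*=(3\tau,0),\qquad f_j(h_0,h')=\tfrac13\big(h_0-\tfrac1\ell e_j^\intercal h'\big).$$

Then $|f_j|\le(1+\sqrt2)/3$ on $\mathbb B$, and

$$f_j(P_i)=\frac1{3\ell}\sum_{s=1}^\ell\Big(1-\cos\frac{2\pi(i-j)}{b^s}\Big).$$

If $0<|i-j|<b^\ell$, there is an $s\le\ell$ such that $b^{s-1}$ divides $i-j$ but $b^s$ does not. The corresponding summand is at least $2\sin^2(\pi/b)\ge8/b^2$, which proves (E2).

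For the rational encoding, take $P_i=(1,i/M,i^2/M^2)$, $P_*=(0,0,1/M^2)$ and

$$f_j(h_0,h_1,h_2)=\tfrac14\big(j^2h_0/M^2-2jh_1/M+h_2\big).$$

Then $f_j(P_i)=(i-j)^2/(4M^2)$. The remaining properties are immediate in both cases. ∎

### C. The Plant and Its Sets

Given an automaton and an encoding, define

$$\rho=\frac1{8c},\qquad\mu=\frac\rho M,\qquad\epsilon_0=\frac{\mu\tau}4.\tag{6}$$

The measured states are $z\in\mathbb R^k$, $\xi\in\mathbb R^K$, $p\in\mathbb R^c$ and $r\in\mathbb R$. The unmeasured states are $h\in\mathbb R^k$ and $g\in\mathbb R^K$. The input is $u=(\omega,v)\in\mathbb R^c\times\mathbb R^K$. Components of $\xi,g,v$ are indexed by $\mathcal J$. With an unknown scalar $\theta\in[-1,1]$, the dynamics are

$$\begin{aligned}z^+&=h+d^z,&\xi^+&=g-v+d^\xi,&p^+&=-\theta\omega+d^p,\\ h^+&=d^h,&g^+&=\theta r\mathbf 1+d^g,&r^+&=d^r.\end{aligned}\tag{7}$$

In the order $(z,\xi,p,r,h,g)$, this has the form (2) with $\nu=2$. The initial state is known: $r_0=1$, and all other components are zero.

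The state constraint is the box given by $\|\xi\|\le2-\epsilon_0$ and a bound of $3$ on the magnitude of every other component. The input constraint is the box

$$\omega\in\mathbb W\triangleq[-\tfrac12,1]\times[-1,1]^{c-1},\qquad\|v\|\le2.$$

For $a\in\Sigma$, let $\omega_a=(1,a)$. Let $\mathbb W_a$ consist of the points of $\mathbb W$ whose last $c-1$ coordinates each vanish or have the corresponding sign in $a$. These sets cover $\mathbb W$.

The set $\mathcal T_a$ of *transitions* for the letter $a$ contains two kinds of pairs $(Q,Q')$:

- *advances* $(P_{j-1},P_j)$, for $j\in\mathcal G_a$ with $j\ge2$;
- pairs with $Q\in\{0,P_*\}$ and $Q'\in\{P_*\}\cup\{P_j:j\in\mathcal N_a\}$.

Let $\mathbb V_a$ be the set of vectors

$$(d^p,d^z,d^h,d^g)=\big(\omega,\,-Q,\,Q',\,-\mu(f_j(Q'))_{j\in\mathcal J}\big)\tag{8}$$

with $\omega\in\mathbb W_a$ and $(Q,Q')\in\mathcal T_a$. Define the symmetric polytope

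$$\mathbb D^\circ=\mathbf{co}\Big(\rho\mathbb B\cup\bigcup_{a}\mathbb V_a\cup\bigcup_a(-\mathbb V_a)\Big)\subseteq\mathbb B.$$

The disturbance set $\mathbb D$ is given by

$$(d^p,d^z,d^h,d^g)\in\mathbb D^\circ,\qquad\|d^\xi\|\le1,\qquad d^r\in[-\tfrac12,1].$$

Assumption 1 holds with $R=3$, $\kappa=24c$ and $\Lambda=3$, independently of $M$.

For admissible inputs and disturbances in $(1+\epsilon_0)\mathbb D$, we have $\|g\|\le2$, and only the constraint on $\xi$ can fail. The controller's task is therefore to choose $\omega$ so that the unmeasured state $g$ can be estimated accurately enough.

### D. Safe Inputs and Quiet Words

**Lemma 3.** For this instance, the following hold.

(a) If $a_0a_1\cdots$ is a quiet word of length $N\le\infty$, then COCP$(N,\epsilon_0)$ has a solution with first input $(\omega_{a_0},0)$.

(b) If a safe controller exists, then an infinite quiet word exists. If the controller's first input is $(\omega_a,0)$, the word can be chosen to begin with $a$.

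*Proof of (a).* Write $\epsilon=\epsilon_0$. Apply $\omega_t=\omega_{a_t}$. An *explanation* at time $t$ is a parameter and a disturbance sequence in $(1+\epsilon)\mathbb D$ that reproduce $y_0,\dots,y_t$. Let $v^{(j)}_t$ be the midpoint of the range of $g^{(j)}_t$ over all explanations. Then $\|v_t\|\le2$ and $v_0=g_0=0$.

It suffices to show that the half-width of this range is at most $1-2\epsilon$, because then $\|\xi_{t+1}\|\le(1-2\epsilon)+(1+\epsilon)$.

*Step 1: Reduction to zero data.* Fix $t\ge1$ and two explanations. For the rest of this part, $\theta,d,h,g$ denote half their differences, ordered so that $\theta\in[0,1]$. Since $\mathbb D^\circ$ is symmetric and convex, $(d^p_s,d^z_s,d^h_s,d^g_s)\in(1+\epsilon)\mathbb D^\circ$. Equality of the outputs gives, for $s<t$,

$$d^p_s=\theta\omega_{a_s},\qquad d^z_s=-h_s,\qquad h_{s+1}=d^h_s,\qquad h_0=0.\tag{9}$$

Also $g_t=\theta r_{t-1}\mathbf 1+d^g_{t-1}$, where $r_{t-1}\in(1+\epsilon)[-\frac12,1]$ is the common measured value. We must prove that $\|g_t\|\le1-2\epsilon$.

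*Step 2: Weight on wrong transitions.* Write $(d^p_s,d^z_s,d^h_s,d^g_s)$ as a nonnegative combination of the generators of $\mathbb D^\circ$, with total weight $1+\epsilon$. Call the generators in $\mathbb V_{a_s}$ *proper*.

The functional $\omega_{a_s}^\intercal d^p$ is at most $c$ on proper generators. It is at most $c-1$ on the other sets $\mathbb V_a$, at most $c-\frac12$ on every $-\mathbb V_a$, and at most $c\rho$ on $\rho\mathbb B$. Its value on the combination is $c\theta$ by (9). Hence the improper generators have total weight at most

$$\lambda\triangleq2c(1+\epsilon-\theta).\tag{10}$$

*Step 3: Unoccupied positions.* We claim that

$$f_j(h_s)\ge\tau-2j\lambda\qquad\text{for all }s\in\mathbb I_1^t,\ j\notin\mathcal O_s.\tag{11}$$

Let $j\notin\mathcal O_{s+1}$ and $a=a_s$. Then $j\notin\mathcal N_a$, so every proper transition other than an advance has $f_j(Q')\ge\tau$. By (5), one of three cases holds.

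If $s=0$, the first coordinate of $d^z_0=0$ and (E3) show that proper advances have total weight at most $\lambda$. They have $f_j(Q')\ge0$, so $f_j(h_1)\ge\tau(1-2\lambda)-\lambda\ge\tau-2\lambda$.

If $j=1$ or $j\notin\mathcal G_a$, no proper transition ends at $P_j$. Hence $f_j(h_{s+1})\ge\tau(1-\lambda)-\lambda\ge\tau-2\lambda$.

Otherwise $s\ge1$, $j\ge2$ and $j-1\notin\mathcal O_s$. Every proper transition satisfies $f_j(Q')\ge f_{j-1}(Q)$. For advances this is an equality by (E1), and for the others $f_{j-1}(Q)\le\tau\le f_j(Q')$. Thus $f_j(d^h)+f_{j-1}(d^z)$ is nonnegative on proper generators, and it is at least $-2$ on all others. By (9),

$$f_j(h_{s+1})\ge f_{j-1}(h_s)-2\lambda.$$

Induction on $s$ proves (11).

*Step 4: The estimation error.* Let $j\in\mathcal J$. Since the word is quiet, $j\notin\mathcal O_t$. The functional $(d^g)^{(j)}+\mu f_j(d^h)$ vanishes on every $\pm\mathbb V_a$ and is at most $2\rho$ on $\rho\mathbb B$. Using (6), (10) and (11),

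$$\begin{aligned}g^{(j)}_t&\le\theta(1+\epsilon)-\mu(\tau-2M\lambda)+2\rho\lambda\\&\le\theta+\epsilon-4\epsilon+4\rho\lambda\\&=\theta-3\epsilon+(1+\epsilon-\theta)=1-2\epsilon.\end{aligned}$$

In the other direction, $g^{(j)}_t\ge-(1+\epsilon)(\frac12+\rho)\ge-(1-2\epsilon)$, because $\rho\le\frac1{16}$ and $\epsilon\le\frac1{128}$.

*Proof of (b).* Run the safe controller with $\theta=0$, $d^r_t=1$, and all other disturbances zero. It observes

$$z_t=0,\qquad p_t=0,\qquad r_t=1,\qquad\xi_{t+1}=-v_t.\tag{12}$$

Choose letters $a_t$ with $\omega_t\in\mathbb W_{a_t}$. If $\omega_0=\omega_a$, then $a_0=a$.

Suppose this word is not quiet, so that some $j\in\mathcal J$ lies in $\mathcal O_T$. Tracing (5) backward gives points $Q_0=0,Q_1,\dots,Q_T=P_j$ with $(Q_t,Q_{t+1})\in\mathcal T_{a_t}$. This path waits at $P_*$ as long as necessary, enters a position in some $\mathcal N_{a_t}$, and then advances.

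For each $\theta\in\{-1,1\}$ and each $t<T$, choose the disturbance as follows. Take $\theta$ times the vector (8) formed from $\omega_t$ and $(Q_t,Q_{t+1})$, together with $d^r_t=1$ and $d^\xi_t=-g_t$. Then $h_t=\theta Q_t$, and

$$g^{(i)}_t=\theta\big(1-\mu f_i(Q_t)\big)\in[-1,1]\qquad\text{for }t\in\mathbb I_1^T,\ i\in\mathcal J.$$

So the disturbances lie in $\mathbb D$. Both scenarios produce the outputs (12) through time $T$, and hence the same $v_T$.

Now $g^{(j)}_T=\theta$, and the choice $d^\xi_T=\theta\mathbf 1$ gives $\xi^{(j)}_{T+1}=2\theta-v^{(j)}_T$. For one of the two signs this has magnitude at least $2$, contradicting safety. ∎

## V. Lower Bounds for the COCP

### A. Unknown Parameter and Unmeasured States

**Theorem 2.** Let $\ell\ge1$ be an integer, and let $\epsilon>0$ be small enough that

$$L\triangleq\Big\lfloor\tfrac1{17}(384\,\ell\,\epsilon)^{-\ell/(\ell+2)}\Big\rfloor-1\ge2.$$

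There are two instances with $n=4\ell+40$, $m=20$, $q=2\ell+22$, $\kappa=72$, $\Lambda=3$, box constraints, a known initial state and one unknown scalar parameter, with the following properties.

(a) In the first, COCP$(2^L,\epsilon)$ is feasible, but no safe controller exists.

(b) In the second, COCP$(\infty,\epsilon)$ is feasible, but COCP$(2^L,\epsilon)$ has a solution whose first input is not the first input of any safe controller.

*Proof.* Take $c=3$ and name the four letters $0,1,2,\#$. The letter $2$ represents the binary digit $0$ with a carry. For $t\ge L$, impose the rule $a_t=\Phi(a_{t-L},a_{t-1})$, where

$$\Phi(a,a')=\begin{cases}[a=1]+\big[a'\in\{2,\#\}\big],&a\ne\#,\\ \#,&a=\#,\ a'\in\{0,1\},\\ \text{undefined},&a=\#,\ a'\in\{2,\#\}.\end{cases}\tag{13}$$

No infinite word that contains $\#$ obeys this rule. Indeed, its markers $\#$ would repeat with period $L$. Read the letters between two consecutive markers modulo $2$, as a binary number with the least significant digit first. By (13), this number increases by one in each period. It must eventually overflow, and then $\Phi$ is undefined at the next marker. If the two markers are adjacent, this happens at once.

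On the other hand, the word that begins with $\#$ and $L-1$ zeros counts through $2^{L-1}$ values. It therefore obeys the rule for at least $L2^{L-1}\ge2^L$ letters.

Violations of the rule are detected by the 16 patterns

$$\big(\{a\},\underbrace{\Sigma,\dots,\Sigma}_{L-2},\{a'\},\Sigma\setminus\{\Phi(a,a')\}\big),\qquad a,a'\in\Sigma,$$

where the last set is $\Sigma$ if $\Phi(a,a')$ is undefined. For (a), add a seventeenth pattern consisting of $L+1$ copies of $\Sigma\setminus\{\#\}$. For (b), add instead $L+1$ empty sets, a pattern that never occurs. In both cases $K=17$ and $M=17(L+1)$.

Use the first encoding of Lemma 2, which gives the stated dimensions. Since $b\le2M^{1/\ell}$, the definition of $L$ gives

$$\epsilon_0=\frac{\tau}{96M}\ge\frac1{384\,\ell\,M^{1+2/\ell}}\ge\epsilon.$$

Feasibility at margin $\epsilon_0$ therefore implies feasibility at margin $\epsilon$.

The counting word is quiet in both automata. By Lemma 3(a), COCP$(2^L,\epsilon)$ has a solution with first input $(\omega_\#,0)$.

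In the first automaton, an infinite quiet word would have to contain $\#$ and obey (13), which is impossible. Lemma 3(b) proves (a). In the second, the word $000\cdots$ is quiet, but no infinite quiet word begins with $\#$. The two parts of Lemma 3 prove (b). ∎

**Remark 2.** For fixed $\ell$, Theorem 2 requires $\log N=\Omega(\epsilon^{-\ell/(\ell+2)})$, while Theorem 1 shows that $\log N=O(\epsilon^{-1}\log\epsilon^{-1})$ suffices. Thus $1$ is the smallest power of $1/\epsilon$ that is valid for all plant orders. With $\ell=\lceil\log_2(1/\epsilon)\rceil$, the two bounds on $\log N$ agree up to polylogarithmic factors.

**Remark 3.** Both uncertainties are essential in (7). If $\theta$ is known, the choice $\omega_t=0$, $v_0=0$, $v_t=\theta r_{t-1}\mathbf 1$ is safe. If the state is measured, so is $\omega_t=0$, $v_t=g_t$. Instability plays no role, since $A^3=0$ for every $\theta$. These plants are not controllable, a property that [1] assumes and Theorem 1 does not need.

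### B. Unknown Parameter and Measured States

With a measured state, Theorem 1 gives a horizon $O(\epsilon^{-(n+m)})$. The next result shows that the degree must grow linearly with the dimension.

**Theorem 3.** For every integer $k\ge2$ and every $0<\epsilon\le1/512$, there is an instance with $q=n=3k+2$, $m=k+1$, $\kappa=8k$, $\Lambda=3$ and one unknown scalar parameter for which no safe controller exists, although COCP$(N,\epsilon)$ is feasible for some

$$N\ge(512\,\epsilon)^{-(k-1)/2}-1.$$

*Proof.* See Appendix I. ∎

### C. Hardness Beyond Horizon-Based Tests

Theorem 2 leaves open whether a computed terminal set, or some other reformulation, could recognize safe inputs efficiently. Unless P = PSPACE, none can do so for all instances.

**Theorem 4.** There are fixed $n,m,q,\kappa,\Lambda$ for which the following problem is PSPACE-hard. The data are a rational instance with a known initial state and one unknown scalar, an input $u_0$, and an integer $1/\epsilon$ written in unary. The task is to distinguish between two cases:

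(i) COCP$(\infty,\epsilon)$ has a solution with first input $u_0$;

(ii) no safe controller has first input $u_0$.

*Proof.* Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space, and let it repeat its final configuration forever. Write each configuration as a separator followed by $L-1$ cells, with the machine state recorded in the scanned cell. Here $L$ is polynomial in the length of the machine's input.

The successive configurations form a word $s_1s_2\cdots$ over a fixed alphabet. Its prefix $s_1\cdots s_{L+1}$ is computable in polynomial time, and

$$s_t=\Phi'(s_{t-L-1},s_{t-L},s_{t-L+1})\qquad\text{for }t\ge L+2,$$

with a fixed function $\Phi'$. Add a start letter $\triangleright$, and pad the alphabet to a power of two. Build an automaton from three parts.

1. For each triple of machine letters, a pattern of length $L+2$ detects a violation of $\Phi'$.
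2. A pattern of length one detects the accepting state.
3. For each machine letter $a$, reserve $L+2$ consecutive positions, numbered locally. Every letter permits advances into positions $2,\dots,L+1$. Only letters other than $a$ permit the advance into position $L+2$, which is an alarm. For each $t\le L+1$ with $s_t=a$, put position $L+2-t$ in $\mathcal N_\triangleright$.

The third part forces the prefix $s_1\cdots s_{L+1}$ after $\triangleright$, and the first forces all later letters. Hence an infinite quiet word beginning with $\triangleright$ exists exactly when the machine rejects.

The numbers $c$ and $K$ are fixed, and $M=O(L)$. With the rational encoding of Lemma 2, the instance has fixed dimensions and conditioning. Its set $\mathbb D$ is the convex hull of $O(M)$ rational points computable in polynomial time, and $1/\epsilon_0=128cM^3$.

Take $\epsilon=\epsilon_0$ and $u_0=(\omega_\triangleright,0)$. By Lemma 3, rejection gives (i) and acceptance gives (ii). Since PSPACE is closed under complement, the claim follows. ∎

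## VI. Numerical Examples

The first example shows that the rate in Theorem 1(b) cannot be improved. For $0<\epsilon\le\frac12$, consider the known plant

$$x^+=x+u+d,\qquad x_0=0,\qquad|x|\le2,\quad|u|\le1-\epsilon,\quad|d|\le1.$$

The constant disturbance $d=1$ raises $x$ by at least $\epsilon$ per step, so no safe controller exists. For $|d|\le1+\epsilon$, however, the saturated law $u=-\operatorname{sat}_{1-\epsilon}(x)$ gives $|x_t|\le1+(2t-1)\epsilon$. Thus COCP$(\lfloor1/(2\epsilon)\rfloor,\epsilon)$ is feasible.

The second example illustrates Theorem 2. For $L=3$, the counting word is

$$\#00\ \ \#10\ \ \#21\ \ \#11\ \ \#22,$$

after which every letter raises an alarm. For $\ell=4$ and $L=100$, the construction has $n=56$, $M=1717$, $\tau=1/196$ and $\epsilon_0\approx3.1\times10^{-8}$. Its COCP is feasible for $100\cdot2^{99}\approx6.3\times10^{31}$ steps, although no safe controller exists. For any known plant with the same $\nu$, conditioning and margin, Theorem 1(b) settles the question with about $2.1\times10^{10}$ steps. The constants have not been optimized, and the separation should be read as an asymptotic one.

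## VII. Conclusion

A finite-horizon COCP with a slightly enlarged disturbance set recovers, up to that margin, the largest feasible region available to adaptive output feedback. At fixed order and conditioning, the required horizon is linear in the inverse margin for a known plant, and polynomial for a measured state or a box disturbance set. With an unknown parameter, unmeasured states and a general disturbance polytope, it can be nearly exponential, and recognizing safe inputs is PSPACE-hard.

These lower bounds are worst-case statements, obtained from disturbance polytopes whose number of vertices grows as the margin shrinks. It remains open whether a single fixed polytopic instance can behave in the same way, and what the exact exponents are at a given plant order.

## Appendix I: Proof of Theorem 3

Let $\tau=64\epsilon$ and $\Delta=\sqrt{8\tau}\le1$. Choose a maximal family of Euclidean unit vectors $P_1,\dots,P_M\in\mathbb R^k$ with $|P_i\pm P_j|\ge\Delta$ for $i\ne j$. The caps of chordal radius $\Delta$ around the points $\pm P_i$ cover the sphere. Each has area at most that of a hemisphere of radius $\Delta$, so $M\ge\Delta^{-(k-1)}$.

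Let $\mathbb P$ be the convex hull of the points $\pm P_i$ and the signed coordinate vectors. Put $\omega_i=(P_i,P_{i+1})$ for $i<M$, and

$$\mathbb K=\{\omega\in\mathbb P\times\mathbb P:\ |\omega_i^\intercal\omega|\le2-\tau\ \ \forall i<M\}.$$

The state is $(s,p,r,\xi)\in\mathbb R^k\times\mathbb R^{2k}\times\mathbb R\times\mathbb R$, and the input is $(u,v)\in\mathbb P\times[-2,2]$. With $\theta\in[-1,1]$, the dynamics are

$$s^+=u+d^s,\qquad p^+=\theta\,(s,u)+d^p,\qquad r^+=d^r,\qquad\xi^+=\theta r-v+d^\xi.$$

Initially $s_0=P_1$, and the other states are zero. The constraints are $|\xi|\le2-\epsilon$ and a bound of $4$ on the magnitude of every other component. The disturbance set is given by $|d^\xi|\le1$ and $(d^p,d^r,d^s)\in\mathbf{co}(\mathbb V_1\cup\mathbb V_2\cup\mathbb V_3)$, where

$$\begin{aligned}\mathbb V_1&=(\mathbb P\times\mathbb P)\times[-1+6\epsilon,\,1-6\epsilon]\times\{0\},\\ \mathbb V_2&=\mathbb K\times[-1,1]\times\{0\},\\ \mathbb V_3&=\{0\}\times\{0\}\times\mathbb P.\end{aligned}$$

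This hull contains $\frac12(\mathbb V_1+\mathbb V_3)\supseteq\frac1{2k}\mathbb B$, so we may take $\kappa=8k$. As before, only the constraint on $\xi$ can fail under admissible inputs.

*No safe controller exists.* For $\theta=\pm1$, let $d^p_t=-\theta(s_t,u_t)$ and let the other disturbances vanish. The two scenarios produce the same states.

If $(s_t,u_t)\notin\mathbb K$, its distance from some $\pm\omega_i$ is less than $\sqrt{2\tau}=\Delta/2$. Then $s_t$ is at distance less than $\Delta/2$ from $\pm P_i$, which determines $i$, and $s_{t+1}=u_t$ is at distance less than $\Delta/2$ from $\pm P_{i+1}$. The index increases at every such step, so eventually $(s_t,u_t)\in\mathbb K$.

At that time, change $d^r_t$ to $1$, which is admissible in both scenarios. Then $d^\xi_{t+1}=\theta$ gives $\xi_{t+2}=2\theta-v_{t+1}$, which violates the constraint for one sign.

*COCP$(M-1,\epsilon)$ is feasible.* Apply $u_t=P_{t+2}$ and $v_t=\hat\theta_tr_t$, where $\hat\theta_t$ is the midpoint of the interval of parameters consistent with the data and with $(1+\epsilon)\mathbb D$. Let $\delta\le1$ be the half-length of this interval at time $t$. It suffices to show that $\delta|r_t|\le1-2\epsilon$.

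This is immediate if $t=0$ or $\delta\le1-3\epsilon$. Otherwise, $\eta\triangleq1+\epsilon-\delta<4\epsilon$. Let $d$ and $\bar d$ be the disturbances that explain the data at the left and right endpoints of the interval. Their $s$- and $r$-components agree, and

$$d^p_i-\bar d^p_i=2\delta\,(s_i,u_i)\qquad\text{for }i<t.\tag{14}$$

Write $(d^p_i,d^r_i,d^s_i)$ with nonnegative weights $\lambda_1,\lambda_2,\lambda_3$ on $\mathbb V_1,\mathbb V_2,\mathbb V_3$, summing to $1+\epsilon$. The inner product of (14) with $(0,u_i)$ gives $2\delta\le2(1+\epsilon)-\lambda_3$. Hence $|d^s_i|\le\lambda_3\le2\eta$ for every $i<t$, and so $|s_{t-1}-P_t|\le2\eta$.

The inner product of (14) with $\omega_t$, at $i=t-1$, now gives

$$2\delta(2-2\eta)\le4(1+\epsilon)-\tau\lambda_2.$$

Thus $\lambda_2\le8\eta/\tau\le\frac12$, and

$$|r_t|\le(1-6\epsilon)(1+\epsilon)+6\epsilon\lambda_2\le1-2\epsilon.$$

Since $M\ge(512\epsilon)^{-(k-1)/2}$, the theorem follows. ∎
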